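# Estimating Homogeneous Treatment Effects without Overlap: Minimax Rates for Lipschitz Donsker Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies often compare treatment and control groups that barely overlap. Hatt and Feuerriegel (2021) propose orthogonal regularization for this situation. For homogeneous effects and Donsker nuisance classes, they state a standard error of order $(nV)^{-1/2}$, where $V=\mathbb E\,\mathrm{Var}(T\mid X)$. We determine how far such a guarantee can be pushed as $V$ vanishes. We assume a homogeneous effect, a Lipschitz outcome function, Gaussian noise, a covariate density on $[0,1]^d$ that is bounded above and below, and non-negligible shares of both groups. Positivity is not assumed.

Suppose that the outcome function, propensity score and covariate density lie in classes with bounded Donsker constants. Over designs with $V\ge v$, and in the worst case over such classes, the minimax error has order $\min\{1/(v\sqrt n),\,n^{-5/18}\}$. If the propensity score or the density is unrestricted, the order is $\min\{1/(v\sqrt n),\,n^{-1/4}\}$. Both lower bounds are proved for $d\ge18$. For norm-bounded ReLU outcome networks of fixed depth, the order is $\min\{(nv)^{-1/2},\,n^{-1/3}\}$ in every dimension.

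## 1. Introduction

Treatments in medicine and public policy are frequently assigned by guidelines that leave little to chance. A subject's covariates then almost determine the treatment, and few treated subjects have a comparable control. This selection bias is a central obstacle to estimating treatment effects from observational data.

Hatt and Feuerriegel (2021), henceforth HF, address it by requiring the pseudo outcome $Y-\psi T$ to be orthogonal to the centered treatment. Their Proposition 1 states the asymptotic variance $\sigma^2/V$ under three conditions: (i) fast convergence of the fitted models, (ii) a homogeneous effect, and (iii) Donsker classes for the outcome and propensity score models. They motivate (iii) by the Lipschitz structure of neural networks. In a simulation, they also report an error that stays stable as selection bias grows, although $\sigma^2/V$ diverges in that limit.

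In this paper, we ask what any estimator can achieve with a homogeneous effect and Lipschitz Donsker outcome models when selection bias is arbitrary. A stable error is indeed possible, because a Lipschitz function cannot imitate a jump between the groups. However, the Donsker property does not deliver the standard error $(nV)^{-1/2}$ uniformly, even when overlap vanishes slowly.

Our **contributions**, all under Assumptions 1–3 below, are the following.

1. When all three nuisance functions lie in classes with bounded Donsker constants, we construct an estimator with error $O(n^{-5/18})$ for every admissible assignment rule, including deterministic rules. When only the outcome class is restricted, we obtain $O(n^{-1/4})$.
2. For $d\ge18$, we prove that both exponents are optimal, and we find the exact order at every level of overlap. Before these plateaus are reached, the worst-case error grows like $1/V$ rather than $1/\sqrt V$.
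3. We show that norm-bounded ReLU networks are easier than general Donsker classes. For them, $(nV)^{-1/2}$ is the minimax order until $V\asymp n^{-1/3}$, and the error then stays at order $n^{-1/3}$.

## 2. Related Work

Limited overlap is known to slow the estimation of heterogeneous average effects (Khan and Tamer, 2010), and a common response is to change the estimand (Crump et al., 2009). Structure in the outcome model offers another route. Donoho (1994), Armstrong and Kolesár (2021), and Armstrong, Kolesár and Kwon (2020) derive optimal linear procedures for convex classes, conditionally on the design. Hirshberg and Wager (2021) analyze balancing weights for Donsker classes, and Mou et al. (2023) study kernel classes without overlap. Our balancing estimator is the minimax linear estimator of this literature, and only its analysis is new. For a known threshold rule, $n^{-1/3}$ is the familiar regression discontinuity rate under Lipschitz smoothness (see Porter, 2003).

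A second line of work asks whether the product-of-errors bound of double machine learning (Chernozhukov et al., 2018) can be improved (Balakrishnan et al., 2023). The closest result is Theorem 3.1 of Jin, Mackey and Syrgkanis (2025). If $\mathrm{Var}(T\mid X)\ge v$ pointwise and the nuisance functions range over $L^2$ balls of radii $\epsilon_1,\epsilon_2\le v/2$, their lower bound contains the term $\epsilon_1\epsilon_2/v$. Our term $1/(v\sqrt n)$ is its counterpart for Donsker classes. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharp rates in terms of the complexity of learner classes, at a fixed level of treatment variation. To our knowledge, these works do not cover the regime where overlap disappears, which is where the exponents $5/18$ and $1/4$ arise.

Our proofs borrow three devices. These are random-sign mixtures (Robins et al., 2009), soft covering by random codebooks (Wyner, 1975; Han and Verdú, 1993), and averaging over segments, as in the segment inequality of Cheeger and Colding (1996).

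## 3. Problem Setup

We observe $n\ge2$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y(T)$.

**Assumption 1** (*Homogeneous effect*). *The potential outcomes are $Y(t)=f(X)+\psi t+\sigma\xi$, where $|\psi|\le1$, $\sigma>0$ is fixed, and $\xi\sim\mathcal N(0,1)$ is independent of $(X,T)$.*

**Assumption 2** (*Design*). *The covariates have a density $p$ on $[0,1]^d$ with $1/2\le p\le2$. The propensity score $\pi(x)=\mathbb P(T=1\mid X=x)$ satisfies $1/4\le\int\pi\le3/4$.*

**Assumption 3** (*Lipschitz outcome*). *We have $|f|\le1$ and $|f(x)-f(x')|\le|x-x'|_\infty$.*

Assumption 1 implies unconfoundedness, and $\psi$ is the average treatment effect. Assumption 2 allows $\pi$ to take only the values zero and one. We write $g_1=p\pi$ and $g_0=p(1-\pi)$, and we measure overlap by $V=\int p\,\pi(1-\pi)$. Integrals and the norm $\|\cdot\|_2$ refer to Lebesgue measure on the cube.

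Let $\mathcal H_f,\mathcal H_\pi,\mathcal H_p$ be known classes whose members satisfy these assumptions. The minimax error is
$$
R_n(v;\mathcal H_f,\mathcal H_\pi,\mathcal H_p)=\inf_{\hat\psi}\ \sup\ \mathbb E|\hat\psi-\psi|,
$$
where the supremum runs over $|\psi|\le1$ and over $f,\pi,p$ in these classes with $V\ge v$. The classes of *all* admissible propensity scores and densities are denoted by $\Pi$ and $\mathcal D$.

To quantify HF's Donsker condition, let $Z_i$ be independent uniform points and $\zeta_i$ independent random signs. The **Donsker constant** of a class is
$$
K(\mathcal H)=\sup_{N\ge1}\ \mathbb E\sup_{u\in\mathcal H}\Big|N^{-1/2}\sum_{i\le N}\zeta_i\,u(Z_i)\Big|.
$$
It is finite for every uniformly bounded class that is Donsker under the uniform law (van der Vaart and Wellner, 1996, Section 2.3). For measurability, we assume that each class to which $K$ is applied has a countable subset that is dense for pointwise convergence.

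The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, $\sigma$, a given bound on the Donsker constants, and the network depth. We set $1/0=\infty$.

## 4. Orthogonality Constraints without Overlap

HF's constraint uses the weight $T-\pi(X)$, which vanishes under deterministic assignment. We construct a weight that remains informative under every admissible rule.

### 4.1 Comparing Subjects along Segments

Fix $\pi\in\Pi$ and an integer $m\ge1$. The sets $S_1=\{\pi\ge1/8\}$ and $S_0=\{\pi\le7/8\}$ cover the cube. Each has volume at least $1/8$, and $g_t\ge1/16$ on $S_t$.

Draw $W_0$ and $W_1$ independently and uniformly from $S_0$ and $S_1$, and put $W(\tau)=(1-\tau)W_0+\tau W_1$. Let $J$ be the first $j\in\{1,\dots,m\}$ with $W(j/m)\in S_1$, and set
$$
U_0=W\big((J-1)/m\big),\qquad U_1=W(J/m).
$$

**Lemma 1** (*Segments*). *We have $U_t\in S_t$ and $|U_1-U_0|_\infty\le1/m$, and $U_t$ has a density $q_t\lesssim m$. Every 2-Lipschitz function $\varphi$ with $|\varphi|\le2$ satisfies*
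$$
\mathbb E|\varphi(U_t)|^3\lesssim\|\varphi\|_2^2. \tag{1}
$$

The proof is in Appendix A. The **segment weight** is
$$
w_m(x,t)=(2t-1)\,q_t(x)/g_t(x),
$$
with $w_m(x,t)=0$ for $x\notin S_t$. For every $f$ satisfying Assumption 3, Lemma 1 gives
$$
\mathbb E[w_mT]=1,\qquad |\mathbb E[w_mf(X)]|\le1/m,\qquad |w_m|\lesssim m,\qquad \mathbb E w_m^2\lesssim m. \tag{2}
$$
Thus $Y-\psi T$ is orthogonal to $w_m$ up to an error of $1/m$.

### 4.2 Proposed Estimators

**Balancing estimator.** Let $\hat w\in\mathbb R^n$ minimize
$$
Q(w)=\sum_iw_i^2+\sup_{f'\in\mathcal H_f}\Big(\sum_iw_if'(X_i)\Big)^2\quad\text{subject to}\quad\sum_iw_iT_i=1.
$$
The estimate $\hat\psi_{\rm bal}$ is $\sum_i\hat w_iY_i$, clipped to $[-1,1]$. It is zero if no subject is treated. This estimator uses no model for $\pi$ or $p$.

**Segment estimator.** Split the sample into two halves. On the first half, compute

- $(\tilde\psi,\tilde f)$ by least squares over $[-1,1]\times\mathcal H_f$;
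- $\tilde\pi$ by least squares over $\mathcal H_\pi$;
- $\tilde p$ by minimizing $\int p'^2-2\mathbb P_np'$ over $p'\in\mathcal H_p$.

Here $\mathbb P_n$ is the empirical average. Each minimization is carried out to within $1/n$ over a countable dense subset. Let $\tilde w_m$ be the segment weight of $(\tilde p,\tilde\pi)$, with $m=\lceil n^{5/18}\rceil$. Averaging over the second half, define
$$
\hat\psi_{\rm seg}=\tilde\psi+\mathbb P_n\big[\tilde w_m(X,T)\{Y-\tilde\psi T-\tilde f(X)\}\big].
$$

### 4.3 Intuition: Why the Exponent Is 5/18

Least squares over a Donsker class has $L^2$ error $n^{-1/4}$. A Lipschitz error of height $a$ along the assignment boundary occupies a layer of width $a$, and so has squared norm of order $a^3$. The outcome error near the boundary is therefore at most of order $n^{-1/6}$.

The design need not be Lipschitz, so its entire error can lie inside the comparison window. In a window of width $h$, this error has root mean square $h^{-1/2}n^{-1/4}$. The product of the two errors and the smoothing bias add up to
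$$
h^{-1/2}n^{-5/12}+h,
$$
which is smallest at $h=n^{-5/18}$. Section 5 shows that this worst case occurs.

### 4.4 Deep Networks

Let $\mathcal F_0=\{x\mapsto b+\omega^\top x:|b|+|\omega|_1\le1\}$, and define
$$
\mathcal F_L=\Big\{\sum_{j\le k}c_j\,(u_j)_+ : k\ge1,\ u_j\in\mathcal F_{L-1},\ \sum_j|c_j|\le1\Big\}.
$$
These are ReLU networks with $L$ hidden layers, arbitrary width and bounded norm. They satisfy Assumption 3. They also satisfy a bound that is stronger than $K(\mathcal F_L)<\infty$: for all points $x_i$ and weights $w_i$,
$$
\mathbb E\sup_{f\in\mathcal F_L}\Big|\sum_i\zeta_iw_if(x_i)\Big|\le2^L(d+1)\,|w|_2. \tag{3}
$$
This follows by the usual layer-by-layer argument (Neyshabur et al., 2015), which we recall in Appendix B.

### 4.5 Theoretical Results

Assumptions 1–3 hold throughout, and $0\le v\le10^{-4}$. The lower bounds hold for all $n\ge n_0(d,\sigma)$.

**Theorem 1** (*Three Donsker classes*).

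*(a) If $\mathcal H_f,\mathcal H_\pi,\mathcal H_p$ have Donsker constants at most $K$, then*
$$
R_n(v;\mathcal H_f,\mathcal H_\pi,\mathcal H_p)\lesssim\min\Big\{\frac1{v\sqrt n},\ n^{-5/18}\Big\}.
$$
*The first bound is attained by $\hat\psi_{\rm bal}$ and the second by $\hat\psi_{\rm seg}$.*

*(b) If $d\ge18$, there are finite classes $\mathcal H_f,\mathcal H_\pi$, depending on $(n,v)$ and with Donsker constants at most 2, such that*
$$
R_n(v;\mathcal H_f,\mathcal H_\pi,\{1\})\gtrsim\min\Big\{\frac1{v\sqrt n},\ n^{-5/18}\Big\}.
$$

**Theorem 2** (*Unrestricted design*).

*(a) If $K(\mathcal H_f)\le K$, then for every $f\in\mathcal H_f$, $\pi\in\Pi$ and $p\in\mathcal D$,*
$$
\mathbb E|\hat\psi_{\rm bal}-\psi|\lesssim\min\Big\{\frac1{V\sqrt n},\ n^{-1/4}\Big\}.
$$

*(b) If $d\ge18$, each of $R_n(v;\mathcal H_f,\Pi,\{1\})$ and $R_n(v;\mathcal H_f,\mathcal H_\pi,\mathcal D)$ is $\gtrsim\min\{1/(v\sqrt n),\,n^{-1/4}\}$ for suitable finite classes $\mathcal H_f,\mathcal H_\pi$, depending on $(n,v)$ and with Donsker constants at most 2.*

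**Theorem 3** (*Networks*). *For every $d\ge1$ and fixed $L\ge1$,*
$$
R_n(v;\mathcal F_L,\Pi,\mathcal D)\asymp\min\{(nv)^{-1/2},\ n^{-1/3}\}.
$$
*The upper bound is attained by $\hat\psi_{\rm bal}$. The lower bound holds even for a known design.*

Allowing the classes to depend on $n$ does not change the two new exponents.

**Corollary 4** (*Fixed classes*). *Let $d\ge18$. There are countable Donsker classes $\mathcal H_f,\mathcal H_\pi$, independent of $n$, such that for all large $n$,*
$$
R_n(0;\mathcal H_f,\mathcal H_\pi,\{1\})\gtrsim\frac{n^{-5/18}}{(\log n)^{10/9}},\qquad R_n(0;\mathcal H_f,\mathcal H_\pi,\mathcal D)\gtrsim\frac{n^{-1/4}}{\log n}.
$$

The proofs are in Appendices B–D. We comment on the results and their conditions.

We use HF's Proposition 1 only as a benchmark. It concerns a fixed distribution and assumes a convergence rate for the fitted models, whereas we assume that the classes contain the truth. In the setting of Theorem 1, the benchmark $(nv)^{-1/2}$ cannot be attained uniformly when $n^{-4/9}\ll v\ll1$, and it is beaten when $v\ll n^{-4/9}$. For example, at $v=n^{-1/5}$ the benchmark is $n^{-2/5}$, while the minimax error is of order $n^{-3/10}$.

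HF place no complexity condition on the covariate density. The second case of Theorem 2(b) is therefore the one that corresponds to their Donsker condition. Theorem 1 shows what is gained when the density is known or learnable.

Assumption 3 cannot simply be dropped. If $T=1\{X_1>1/2\}$, then $(\psi,f)=(0,0)$ and $(\psi,f)=(1,-1\{x_1>1/2\})$ produce the same data.

*Remark.* (Positivity.) The lower bounds in Theorems 1–3 remain valid under HF's assumption $0<\pi<1$. Replace each propensity score in the constructions by $n^{-2}+(1-2n^{-2})\pi$. This changes the law of the sample by at most $1/n$ in total variation and preserves all other constraints.

## 5. Least Favorable Designs

We now construct the examples behind Theorems 1(b) and 2(b). Each has a thin **strip**, where assignment switches from control to treatment, and a small **island**, which supplies the required overlap. In both regions, a hidden pattern in the outcome is correlated with a hidden pattern in the design. Their product cancels the treatment effect.

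**Scales.** Let $\epsilon=\eta n^{-1/4}$, where $1/\log n\le\eta\le\eta_0$ and $\eta_0=\eta_0(d,\sigma)$ is small. There are three cases.

| Case | Unrestricted function | $v_*$ | $\alpha_1$ |
|---|---|---|---|
| A | none | $\max\{v,\epsilon^{8/9}\}$ | $\epsilon^{2/3}$ |
| B | $\pi$ | $\max\{v,\epsilon\}$ | $h$ |
| C | $p$ | $\max\{v,\epsilon\}$ | $h$ |

With a small constant $c=c(d)>0$, set
$$
h=\epsilon^2/v_*,\qquad r=2\sqrt{v_*},\qquad \alpha_2=\sqrt h,\qquad \delta=c^2h,\qquad \beta_k=ch/\alpha_k.
$$

**Regions.** Write $z=x_1-\frac12$, $D=\max\{|x_1-\frac14|,|x_2-\frac12|\}$, and $[y]=\min\{1,\max\{0,y\}\}$. Define
$$
\rho_h=\Big[\tfrac12+\tfrac z{2h}\Big],\qquad I=\tfrac12\Big[2-\tfrac Dr\Big],\qquad u=\rho_h+I,
$$
$$
a_1=\alpha_1\Big[2-\tfrac{|z|}{\alpha_1}\Big],\qquad a_2=\alpha_2\Big[3-\tfrac Dr\Big].
$$
For large $n$, the supports $G_1=\{|z|\le2\alpha_1\}$ and $G_2=\{D\le3r\}$ of $a_1$ and $a_2$ are disjoint. We call $\{|z|<h\}$ and $\{D<2r\}$ their *cores*. On core $k$ we have $a_k=\alpha_k$.

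The base propensity score is $\bar\pi=u$ in Cases A and B, and $\bar\pi=1\{z>0\}+I$ in Case C. Put $\bar g_1=\bar\pi$ and $\bar g_0=1-\bar\pi$. Outside the cores, $t-u=0$ whenever $\bar g_t>0$.

**Patterns.** Let $\ell=n^{-1/8}$. Define $b(y)=(1-|y|)/\sqrt{(1-|y|)^2+y^2}$ for $|y|\le1$, and $b(y)=0$ otherwise. Then $b$ is Lipschitz and $\sum_{j\in\mathbb Z}b(y-j)^2=1$. A *random pattern* is
$$
s(x)=\sum_{j=(j_2,\dots,j_d)\in\mathbb Z^{d-1}}\lambda_j\prod_{i=2}^db(x_i/\ell-j_i),
$$
with independent random signs $\lambda_j$. It does not depend on $x_1$. It satisfies $\mathbb Es(x)=0$, $\mathbb Es(x)^2=1$ and $|s|\le2^{(d-1)/2}$, and its Lipschitz constant is $O(1/\ell)$.

**Hypotheses.** For $\theta\in\{0,1\}$ and patterns $s_1,s_2$, let $P_{\theta,s_1,s_2}$ be given by
$$
\psi=\theta\delta,\qquad f=-\theta\delta u+c(a_1s_1+a_2s_2),\qquad
g_t=\bar g_t\Big\{1-\theta(t-u)\sum_{k=1}^2\beta_ks_k1_{G_k}\Big\}. \tag{4}
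$$

The class of all patterns is too large for our purpose. We keep only a random sublist. It is long enough that $n$ observations cannot reveal the restriction, and short enough to have a bounded Donsker constant.

**Lemma 2** (*Hidden patterns*). *Let $d\ge18$ and $n\ge n_0(d,\sigma)$. In each case there are finite lists $\mathcal C_1,\mathcal C_2$ of patterns with the following properties.*

1. *Every model (4) with $s_k\in\mathcal C_k$ satisfies Assumptions 1–3 and $V\ge v$. In Cases A and B, $p=1$.*
2. *The uniform mixtures of $P_{\theta,s_1,s_2}^{\otimes n}$ over $\mathcal C_1\times\mathcal C_2$, for $\theta=0$ and $\theta=1$, are within total variation $1/2$ of each other.*
3. *The resulting outcome class has $K(\mathcal H_f)\lesssim\eta^2$. In Cases A and C, the resulting propensity class has $K(\mathcal H_\pi-\bar\pi)\lesssim\eta^2$.*

The proof is in Appendix C.

## 6. Conclusion

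Under Assumptions 1–3, a homogeneous effect can be estimated at a polynomial rate under arbitrary selection bias, provided that the outcome class has a bounded Donsker constant. For $d\ge18$, the best guaranteed error is of order $n^{-1/4}$. It improves to $n^{-5/18}$ when the propensity score and covariate density also lie in such classes. Norm-bounded networks allow $n^{-1/3}$, for a reason that the Donsker property does not capture.

These results concern statistical limits. We do not claim that HF's training procedure attains them, or that our estimators can be computed efficiently. We have not optimized the threshold $d\ge18$, and the exact rates for general Donsker classes in lower dimensions remain open.

## Appendix A. Proof of Lemma 1 and Auxiliary Bounds

**Proof of Lemma 1.** The index $J$ exists because $W_1\in S_1$. If $J=1$, then $U_0=W_0\in S_0$. Otherwise $U_0\notin S_1$, and so again $U_0\in S_0$. The distance bound is immediate.

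Condition on the endpoint with the smaller coefficient in $W(\tau)$. This shows that $W(\tau)$ has density at most $2^{d+3}$. Since $U_t$ is one of the $m+1$ points $W(j/m)$, we get $q_t\le(m+1)2^{d+3}$.

The map $\tau\mapsto\varphi(W(\tau))$ is 2-Lipschitz on $[0,1]$. If its maximal absolute value is $M\le2$, then its absolute value is at least $M/2$ on an interval of length $M/4$. Hence
$$
|\varphi(U_t)|^3\le M^3\le16\int_0^1\varphi(W(\tau))^2\,d\tau.
$$
Taking expectations proves (1). ∎

**Lemma 3** (*Error near the boundary*). *Let $|\Delta|\le2$, let $\varphi$ be as in Lemma 1, and put $e=\mathbb E(\Delta T+\varphi(X))^2$. Then $|\Delta|^3\lesssim e$. Moreover, the points $U_t$ built from any $\pi'\in\Pi$ and any $m$ satisfy $\mathbb E|\Delta t+\varphi(U_t)|^3\lesssim e$.*

*Proof.* First build the points from the true $\pi$. Since $q_t\lesssim mg_t$, we have $\mathbb E(\Delta t+\varphi(U_t))^2\lesssim me$. The identity
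$$
\Delta=\{\Delta+\varphi(U_1)\}-\varphi(U_0)-\{\varphi(U_1)-\varphi(U_0)\}
$$
therefore gives $|\Delta|\le2/m+C\sqrt{me}$. For $\Delta\ne0$, choose $m=\lceil4/|\Delta|\rceil\le6/|\Delta|$ to obtain $|\Delta|^3\lesssim e$.

Next, $\varphi_*=(|\varphi|-|\Delta|)_+$ is 2-Lipschitz and is at most $|\Delta t+\varphi|$ for both values of $t$. Hence $\|\varphi_*\|_2^2\le2e$. Apply (1) to $\varphi_*$ with the points built from $\pi'$, and use $|\Delta t+\varphi|\le\varphi_*+2|\Delta|$. ∎

**Standard inequalities.** We use the following facts (Ledoux and Talagrand, 1991; van der Vaart and Wellner, 1996).

- *Symmetrization:* $\mathbb E\sup_u|\sum_i(u(O_i)-\mathbb Eu)|\le2\,\mathbb E\sup_u|\sum_i\zeta_iu(O_i)|$ for i.i.d. observations $O_i$.
- *Contraction:* $\mathbb E\sup_y|\sum_i\zeta_i\phi_i(y_i)|\le2\,\mathbb E\sup_y|\sum_i\zeta_iy_i|$ for 1-Lipschitz maps with $\phi_i(0)=0$, where $y$ ranges over a bounded set of vectors.
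- *Finite classes:* $\mathbb E\max_y|\sum_i\zeta_iy_i|\le\sqrt{2\log(2M)}\,\max_y|y|_2$ for a set of $M$ vectors.

The last fact implies that a class of at most $M$ functions with envelope $F$ has
$$
K(\mathcal H)\le\|F\|_2\sqrt{2\log(2M)}. \tag{5}
$$

**Change of density.** If the $X_i$ have density $p\le2$, then
$$
\mathbb E\sup_{u\in\mathcal H}\Big|\sum_{i\le N}\zeta_iu(X_i)\Big|\le4K(\mathcal H)\sqrt N. \tag{6}
$$
To see this, draw $4N$ uniform points and accept each with probability $p/2$. With probability at least $1/2$, at least $N$ are accepted. Given the acceptance indicators, the accepted points are independent with density $p$. Deleting all but the first $N$ accepted terms cannot increase the expected supremum over the signs, by Jensen's inequality. This gives (6).

## Appendix B. Proofs of the Upper Bounds

**The balancing estimator.** Conditionally on all $(X_i,T_i)$, the expected absolute error is at most $(1+\sigma)Q(\hat w)^{1/2}$ whenever some subject is treated.

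Let $w(X,T)$ be any fixed weight with $\mathbb E[wT]=1$. The event $\{\mathbb P_n[wT]\ge1/2\}$ fails with probability at most $2(\mathbb Ew^2/n)^{1/2}$, and the error never exceeds 2. On this event, the weights $w(X_i,T_i)/(n\mathbb P_n[wT])$ are feasible. Comparing them with $\hat w$ and symmetrizing gives
$$
\mathbb E|\hat\psi_{\rm bal}-\psi|\lesssim\sqrt{\frac{\mathbb Ew^2}n}+\sup_{f'\in\mathcal H_f}|\mathbb E[wf']|+\frac1n\,\mathbb E\sup_{f'\in\mathcal H_f}\Big|\sum_i\zeta_iw(X_i,T_i)f'(X_i)\Big|. \tag{7}
$$

*Theorem 2(a).* By contraction and (6), the last term is $\lesssim\|w\|_\infty/\sqrt n$. If $V>0$, the weight $w=(T-\pi(X))/V$ has $\mathbb E[wf']=0$, $\mathbb Ew^2=1/V$ and $|w|\le1/V$. This gives the bound $1/(V\sqrt n)$. For $w=w_m$, (2) gives the bound
$$
\sqrt{m/n}+1/m+m/\sqrt n,
$$
which is $\lesssim n^{-1/4}$ at $m=\lceil n^{1/4}\rceil$.

*Theorem 3, upper bound.* For $L=0$, inequality (3) follows by bounding the $d+1$ coordinates separately. For $L\ge1$, the supremum over $\mathcal F_L$ equals the supremum over the functions $u_+$ with $u\in\mathcal F_{L-1}$. Absorb the signs of the $w_i$ into the $\zeta_i$ and use $|w_i|u_+=(|w_i|u)_+$. Contraction then costs a factor 2 per layer, which proves (3).

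By (3), the last term in (7) is $\lesssim(\mathbb Ew^2/n)^{1/2}$. The same two weights now give $(nV)^{-1/2}$ and $\sqrt{m/n}+1/m$. Take $m=\lceil n^{1/3}\rceil$.

**The segment estimator.** Put $\Delta=\psi-\tilde\psi$ and $\varphi=f-\tilde f$. Define
$$
e=\sum_t\int g_t\,(\Delta t+\varphi)^2,\qquad e_g=\sum_t\|\tilde g_t-g_t\|_2^2,
$$
where $\tilde g_t$ is formed from $(\tilde p,\tilde\pi)$. We first show that
$$
\mathbb Ee+\mathbb Ee_g\lesssim n^{-1/2}. \tag{8}
$$

Let $\nu$ range over the functions $(\psi'-\psi)T+f'(X)-f(X)$ with $|\psi'|\le1$ and $f'\in\mathcal H_f$. These are bounded by 4. The least squares inequality gives
$$
e\le\sup_\nu|(\mathbb P_n-\mathbb P)\nu^2|+2\sigma\sup_\nu|\mathbb P_n\xi\nu|+1/n.
$$
The first supremum has mean $\lesssim n^{-1/2}$ by symmetrization, contraction and (6). For the second, write $\xi_i=\zeta_i\int_0^\infty1\{|\xi_i|>y\}\,dy$ and condition on the $|\xi_i|$. Then (6) yields
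$$
\mathbb E\sup_{f'\in\mathcal H_f}\Big|\sum_{i\le N}\xi_if'(X_i)\Big|\le4K\int_0^\infty\sqrt{N\,\mathbb P(|\xi|>y)}\,dy\lesssim\sqrt N.
$$
The term involving $T$ is a single centered average. Hence $\mathbb Ee\lesssim n^{-1/2}$.

For the design, the minimizing properties of $\tilde\pi$ and $\tilde p$ give
$$
\int p(\tilde\pi-\pi)^2\le2\sup_{\pi'\in\mathcal H_\pi}|(\mathbb P_n-\mathbb P)(T-\pi')^2|+\tfrac1n,\qquad
\|\tilde p-p\|_2^2\le4\sup_{p'\in\mathcal H_p}|(\mathbb P_n-\mathbb P)p'|+\tfrac1n.
$$
Both right-hand sides have mean $\lesssim n^{-1/2}$ by the same inequalities. This proves (8).

Now condition on the first half, and let $U_t$ and $q_t$ be built from $\tilde\pi$. Since $\tilde g_t\ge1/16$ on the support of $q_t$, the conditional variance of $\hat\psi_{\rm seg}$ is $\lesssim m/n$. Its conditional bias is exactly
$$
\mathbb E[\varphi(U_1)-\varphi(U_0)]+\sum_t(2t-1)\int q_t\,\frac{g_t-\tilde g_t}{\tilde g_t}\,(\Delta t+\varphi).
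$$
The first term is at most $2/m$ in absolute value. By Cauchy–Schwarz, $q_t\lesssim m$ and Lemma 3, the absolute value of the second is
$$
\lesssim e_g^{1/2}\sqrt m\,\max_t\big\{\mathbb E(\Delta t+\varphi(U_t))^2\big\}^{1/2}\lesssim\sqrt m\,e^{1/3}e_g^{1/2}.
$$
Hölder's inequality and (8) give $\mathbb E[e^{1/3}e_g^{1/2}]\le(\mathbb Ee)^{1/3}(\mathbb Ee_g)^{1/2}\lesssim n^{-5/12}$. Therefore
$$
\mathbb E|\hat\psi_{\rm seg}-\psi|\lesssim\frac1m+\sqrt m\,n^{-5/12}+\sqrt{\frac mn}\lesssim n^{-5/18}.
$$
Together with Theorem 2(a), this proves Theorem 1(a). ∎

## Appendix C. Proof of Lemma 2

In all three cases,
$$
h\le\epsilon\le v_*,\qquad h\le\alpha_k\le\ell,\qquad \alpha_1^3\le\epsilon^2,\qquad \alpha_2^2v_*=\epsilon^2,\qquad \beta_k\le c.
$$
In Case A, also $h\le\epsilon^{10/9}$, so that $h^3/\alpha_1^2\le\epsilon^2$. The cores have volumes $2h$ and $64v_*$. The regions $G_1$ and $G_2$ have volumes $4\alpha_1$ and $144v_*$.

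**Step 1: The models are admissible.** The function $u$ is $(1/h)$-Lipschitz, and each $a_k$ is 1-Lipschitz. Since $a_k\le\ell$, each $a_ks_k$ has Lipschitz constant $O(1)$. For small $c$, Assumption 3 therefore holds, and $\beta_k|s_k|\le1/4$.

On a region $G_k$ where $\bar\pi=u$, (4) gives
$$
p=1,\qquad \pi=u-\theta\beta_ku(1-u)s_k.
$$
On $G_1$ in Case C, it gives
$$
\pi=1\{z>0\},\qquad p=1-\theta\beta_1(1\{z>0\}-\rho_h)s_1.
$$
This last perturbation is odd in $z$, because $s_1$ does not depend on $x_1$. So $p$ integrates to one. The same holds if either pattern is replaced by zero.

We have $\pi=1\{z>0\}$ outside the cores, whose total volume is below $1/4$. Thus Assumption 2 holds. On $\{D\le r\}$, which has volume $16v_*$, we have $p=1$ and $\pi\in[1/4,3/4]$. Hence $V\ge3v_*\ge v$.

**Step 2: One observation carries almost no information.** Let $\bar P_\theta$ be the average of $P_{\theta,s_1,s_2}$ over independent random patterns. Outside the cores, $\bar P_0$ and $\bar P_1$ agree.

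Fix $(x,t)$ in core $k$, and abbreviate $\kappa=t-u(x)$, $A=c\alpha_k$, $\beta=\beta_k$ and $s=s_k(x)$. Note that $\delta=\beta A\le A$. Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density and $\Gamma(y)=\sup_{|y'|\le1}|\gamma''(y-y')|$. Since $\mathbb Es=0$, the difference of the two densities is $\bar g_t(x)$ times
$$
\mathbb E\big[\gamma(y-\delta\kappa-As)-\gamma(y-As)\big]-\beta\kappa\,\mathbb E\big[s\{\gamma(y-\delta\kappa-As)-\gamma(y)\}\big].
$$
By Taylor's theorem, the first term is $-\delta\kappa\gamma'(y)+O(\delta A\,\Gamma(y))$. Using $\mathbb Es=0$ and $\mathbb Es^2=1$, the second term, including its sign, is $\beta\kappa A\gamma'(y)+O(\beta A^2\,\Gamma(y))$. The leading terms cancel, and the difference is $O(\bar g_t\,\delta\alpha_k\Gamma(y))$.

The density of $\bar P_0$ is at least $\bar g_t(x)\inf_{|y'|\le1}\gamma(y-y')$, and $\Gamma^2$ divided by this infimum is integrable. Consequently,
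$$
\chi^2(\bar P_1\|\bar P_0)\lesssim\delta^2(\alpha_1^2h+\alpha_2^2v_*)\lesssim\epsilon^4=\eta^4/n.
$$
For small $\eta_0$, this gives $\mathrm{TV}(\bar P_0^{\otimes n},\bar P_1^{\otimes n})\le1/10$.

**Step 3: Observations rarely share a sign.** Suppose that the projections of $X_1,\dots,X_n$ onto the last $d-1$ coordinates are pairwise at least $2\ell$ apart in the maximum norm. The pattern values at these points then depend on disjoint sets of signs. On this event, the density of the full mixture $\mathbb E P_{\theta,s_1,s_2}^{\otimes n}$ equals that of $\bar P_\theta^{\otimes n}$.

Both are probability measures, so their total variation distance is at most the $\bar P_\theta^{\otimes n}$-probability of the complementary event. The covariates are uniform under $\bar P_\theta$. The distance is therefore at most
$$
n^2(4\ell)^{d-1}=4^{d-1}n^{2-(d-1)/8},
$$
which is below $1/20$ for $d\ge18$ and large $n$.

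**Step 4: Short lists imitate the full mixture.** We use the following form of soft covering. Suppose that $\chi^2(P_s\|P_*)\le\chi$ for all $s$, and that $s^{(1)},\dots,s^{(M)}$ are independent copies of $s$. Bounding the pointwise mean absolute deviation by the standard deviation, and then applying Cauchy–Schwarz with respect to $P_*^{\otimes n}$, gives
$$
\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_{j}P_{s^{(j)}}^{\otimes n},\ \mathbb EP_s^{\otimes n}\Big)\le\frac12\sqrt{e^{n\chi}/M}. \tag{9}
$$

Fix $\theta$ and one of the two patterns, and let $P_*$ be the model in which the other pattern, $s_k$, is replaced by zero. The likelihood ratio of the model with $s_k$ to $P_*$ equals one outside $G_k$. On $G_k$, it is the product of $1-\theta\beta_k(t-u)s_k$ and the likelihood ratio of a Gaussian shift by $ca_ks_k$. Its $\chi^2$ divergence is therefore
$$
\lesssim\alpha_k^2\,|G_k|+\beta_k^2\,|\text{core }k|.
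$$
This is at most $C\chi_k$, where
$$
\chi_2=\epsilon^2,\qquad \chi_1=\epsilon^2\ \text{ in Case A},\qquad \chi_1=h\ \text{ in Cases B and C}.
$$

Draw $\mathcal C_1$ and $\mathcal C_2$ independently, with $M_k=\lceil10^4e^{Cn\chi_k}\rceil$ random patterns in $\mathcal C_k$. Replace the average over $\mathcal C_1$ by the full average, and then do the same for $\mathcal C_2$. By (9) and convexity of total variation, each replacement costs at most $1/200$ in expectation.

Summing over both replacements and both values of $\theta$, some realization of the lists has total cost at most $1/50$. With Steps 2 and 3, the two finite mixtures are within $1/50+2/20+1/10<1/2$ of each other.

**Step 5: The Donsker constants are small.** For large $n$ we have $n\chi_k\ge1$, so $\log(2M_k)\lesssim n\chi_k$. We apply (5) to each type of perturbation.

| Perturbation | Squared envelope norm, up to a constant | $n\chi_k$ |
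|---|---|---|
| $f$ or $\pi$ on the island | $\epsilon^2$ | $n\epsilon^2$ |
| $f$ or $\pi$ on the strip, Case A | $\epsilon^2$ | $n\epsilon^2$ |
| $f$ on the strip, Cases B and C | $h^3$ | $nh$ |

In each row, the product of the last two columns is at most $n\epsilon^4=\eta^4$. Each corresponding class thus has Donsker constant $\lesssim\eta^2$.

The constant $K$ is subadditive under sums and unions of classes. The remaining term $-\theta\delta u$ contributes at most $\delta\le\eta^2$. In Case C, the propensity score is not perturbed on the strip. This proves the third claim. ∎

## Appendix D. Proofs of the Lower Bounds

We use Le Cam's inequality. If two mixtures of admissible models have effects $0$ and $\delta$, then the minimax absolute error is at least $\delta(1-\mathrm{TV})/2$.

**Theorems 1(b) and 2(b).** Apply Lemma 2 with $\eta=\eta_0$. For small $\eta_0$, we have $K(\mathcal H_f)\le2$. In Cases A and C, also $K(\mathcal H_\pi)\le1+C\eta_0^2\le2$. The minimax error is at least
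$$
\frac\delta4=\frac{c^2}4\cdot
\begin{cases}
\min\{\epsilon^2/v,\ \epsilon^{10/9}\}&\text{in Case A},\\[2pt]
\min\{\epsilon^2/v,\ \epsilon\}&\text{in Cases B and C}.
\end{cases} \tag{10}
$$
Substituting $\epsilon=\eta_0n^{-1/4}$ proves the claims. ∎

**Theorem 3, lower bound.** Take $p=1$ and $\pi=\rho_h$, now with $h=\max\{3v,n^{-1/3}\}$. Then $V=h/3\ge v$. Let $\delta=c'(nh)^{-1/2}$, which is at most $c'h$. We have
$$
\delta\rho_h=\frac\delta{2h}\Big\{\big(x_1-\tfrac12+h\big)_+-\big(x_1-\tfrac12-h\big)_+\Big\}.
$$
For $c'\le1/2$, this function lies in $\mathcal F_1$. It therefore lies in every $\mathcal F_L$, because a nonnegative unit is unchanged by a further ReLU.

The samples generated by $(\psi,f)=(0,0)$ and $(\delta,-\delta\rho_h)$ have Kullback–Leibler divergence
$$
\frac{n\delta^2V}{2\sigma^2}=\frac{c'^2}{6\sigma^2}.
$$
For small $c'$, Pinsker's and Le Cam's inequalities give an error $\gtrsim\delta\asymp\min\{(nv)^{-1/2},n^{-1/3}\}$. ∎

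**Corollary 4.** For every large $j$, apply Cases A and C of Lemma 2 with $n=2^j$, $v=0$ and $\eta=1/\log n$. Let $\mathcal H_f$ and $\mathcal H_\pi$ be the unions of the resulting finite classes.

At level $j$, the outcome functions have Donsker constant $\lesssim j^{-2}$. So do the propensity scores after subtracting $1\{z>0\}$, because $\|\bar\pi-1\{z>0\}\|_2\lesssim\sqrt h+\sqrt{v_*}$ decays geometrically in $j$.

After this subtraction, symmetrization and (6) bound the expected supremum of the empirical process over all levels $j>J$ by $C\sum_{j>J}j^{-2}$. The bound is uniform in the sample size and in $p\in\mathcal D$, and it tends to zero as $J\to\infty$. The remaining levels contain finitely many functions. Hence each class admits finite partitions on whose cells the empirical process has arbitrarily small oscillation in probability. With the finite-dimensional central limit theorem, this shows that both classes are Donsker under every $p\in\mathcal D$ (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).

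Finally, let $2^{j-1}<n\le2^j$. The minimax error with $n$ observations is at least that with $2^j$ observations. Inequality (10) with $\epsilon=2^{-j/4}/\log2^j$ gives both stated bounds. ∎
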